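# Multi-Stage Selection with Few Extra Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-stage selection, a prescribed number of items is chosen at each stage, subject to bounds on the number of changes. We ask how many extra changes must be tolerated for an integer solution to be as cheap as the best fractional one. For one bound on the total number of changes, rounded down to the parity shared by all integer solutions, the answer is two. This is best possible, and the solution can be computed in polynomial time. Without extra changes, this problem is polynomially equivalent to minimum-weight exact matching in bipartite graphs. For $d$ simultaneous bounds with weights in $[0,1]$, an excess of $24d+1$ suffices, however many items and stages there are. We attain this excess in polynomial time for fixed $d$, and up to a logarithmic factor for arbitrary $d$. The linear dependence on $d$ is optimal. With one bound per item, it is even NP-hard to reach the optimal cost with an excess of $\gamma d$, for some constant $\gamma>0$.

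## 1 Introduction

When a fixed number of machines has to run in each period of a planning horizon, the cheapest plan usually switches too often. One remedy is to charge a price for each change, and another is to limit the number of changes. Buchheim and Hügging [7] showed that the two remedies can differ sharply in complexity. With prices, the problem is a linear program. With a separate limit for each machine, it is strongly NP-hard.

In this paper, we measure the distance between the two models in terms of changes. The best lower bound that prices can give for the limited problem is the value of its LP relaxation. Our question is: *by how many changes must the limits be exceeded before an integer plan reaches this bound?*

It is not clear that the answer should be independent of the size of the instance. Splicing two plans at a single point in time may already change every selected item. Dropping a few items to repair a plan is not allowed either, since the cardinalities are prescribed and the cost must not grow. Nevertheless, we will bound the excess in terms of the number of limits alone.

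### 1.1 Related literature

The closest work is [7]; see also the thesis [16]. Besides the results mentioned above, [7] solves the problem with one limit per stage by network flows. For a single limit on the total variation, it notes tractability when the cardinality or the number of stages is fixed, and it leaves the general complexity open. The case of one item is treated in [6]. Heeger et al. [14] study the parameterized complexity of multi-stage graph problems with a global budget. Cohen et al. [9] investigate the trade-off between quality and change for top-$k$ sets, among other problems.

A model for our type of guarantee is the theorem of Singh and Lau [20], which gives spanning trees of at most the optimal cost that exceed all degree bounds by at most one. Our methods are closer to the literature on budgeted matchings. There, Lagrangian solutions are patched along alternating cycles, using the gasoline puzzle for one budget [4] and topological arguments for several [12, 13]. Almost exact colored matchings are obtained in a similar way [3, 22]. These procedures delete edges where the pieces meet, and so lose both cardinality and objective value. We can afford neither loss.

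Exact matching was introduced by Papadimitriou and Yannakakis [19]. It can be solved in randomized polynomial time, also with unary weights [8, 18], and a recent preprint of Du [10] announces a deterministic algorithm for the unweighted bipartite case. For binary weights, we know of neither a polynomial algorithm nor an NP-hardness proof.

We borrow the following ideas:

- the mountain climbing theorem and its parity proof [11, 21];
- bounding the cost of a patched solution through its complement [13];
- bisecting measures by the Borsuk–Ulam theorem [2, 15];
- alternating between basic solutions and halving, as Alon and Graur [1] do for necklaces;
- rounding one binary digit at a time [17].

What is new is an exchange lemma for the total variation, and a bisection lemma for closed walks whose cuts are matched in time, so that all cardinalities are preserved.

### 1.2 Problem formulation and contribution

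Write $[k]:=\{1,\dots,k\}$. We are given $n\ge2$ items, $T\ge2$ stages, and cardinalities $K^{(t)}\in\{0,\dots,n\}$. Let
$$P:=\Big\{x\in[0,1]^{n\times T}:\ \sum_{i=1}^n x_i^{(t)}=K^{(t)}\ \ \forall t\in[T]\Big\}.$$
The integer points of $P$ are called *schedules*. For $j\in[d]$, consider the variation measure
$$\mathrm{Var}_j(x):=\sum_{i=1}^n\sum_{t=1}^{T-1}w_{ji}^{(t)}\,\big|x_i^{(t+1)}-x_i^{(t)}\big|,\qquad w_{ji}^{(t)}\in[0,1].$$
Given costs $c\in\mathbb R^{n\times T}$ and bounds $S\in\mathbb R^d$, the problem reads
$$\min\{c^\top x:\ x\text{ is a schedule},\ \mathrm{Var}_j(x)\le S_j\ \ \forall j\in[d]\}.\tag{BND}$$
We denote its value by $\mathrm{opt}(S)$, and the value of its relaxation to $x\in P$ by $\mathrm{lp}(S)$. Infeasible problems have value $\infty$. For a number $\beta$, called the *excess*, $S+\beta$ arises by adding $\beta$ to every bound. In algorithmic statements, all data are rational.

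Two cases are of particular interest. The *total variation* $\mathrm{Var}$ has $d=1$ and all weights equal to one. The *switch-wise variation* has $d=n$, and $\mathrm{Var}_j$ counts the changes of item $j$.

Every schedule satisfies $\mathrm{Var}(x)\equiv K^{(T)}-K^{(1)}\pmod 2$. We call integers of this parity *admissible*. Rounding a bound on the total variation down to an admissible integer does not affect (BND).

In Section 3.1, we prove for the total variation and admissible $S$ that
$$\mathrm{opt}(S+2)\le\mathrm{lp}(S)\le\mathrm{opt}(S),$$
and we find the corresponding schedule in polynomial time. Since $\mathrm{lp}$ is a convex function, the trade-off between cost and total variation is thus convex up to a single swap of two items. We also show that the exact problem, left open in [7], is equivalent to minimum-weight exact bipartite matching. In Section 3.2, we prove for arbitrary weights in $[0,1]$ that
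$$\mathrm{opt}(S+24d+1)\le\mathrm{lp}(S)\le\mathrm{opt}(S).$$
Section 3.3 shows that this is tight up to the constant factor, already for switch-wise variation.

## 2 Multi-Stage Selection and closed walks

We start with a network version of the integrality result in [7, Section 2]. Take nodes $q_0,\dots,q_T$ and $v_i^{(t)}$ for $i\in[n]$, $t\in[T-1]$, and put $v_i^{(0)}:=q_0$ and $v_i^{(T)}:=q_T$. The node $q_t$ has supply $K^{(t+1)}-K^{(t)}$, where $K^{(0)}=K^{(T+1)}=0$, and all other supplies are zero. There are two kinds of arcs, all of capacity one:

- *blue* arcs $(v_i^{(t-1)},v_i^{(t)})$ of cost $c_i^{(t)}$, for $t\in[T]$;
- *red* arcs $(q_t,v_i^{(t)})$ and $(v_i^{(t)},q_t)$ of cost zero, for $t\in[T-1]$.

The blue arcs of a feasible flow carry a point $x\in P$, and the red arcs carry at least $\mathrm{Var}(x)$ units in total. Conversely, each $x\in P$ extends to a feasible flow by putting the positive and the negative part of $x_i^{(t+1)}-x_i^{(t)}$ on the two red arcs at $v_i^{(t)}$.

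**Lemma 2.1.** *Every $x\in P$ can be written in polynomial time as a convex combination $\sum_k\mu_kx_k$ of schedules such that $\sum_k\mu_k\mathrm{Var}_j(x_k)=\mathrm{Var}_j(x)$ for every variation measure.*

*Proof.* Write the extension of $x$ as a convex combination of integer flows with positive coefficients. These flows vanish wherever the extension does, so none of them uses two opposite red arcs. On each of them, the two red arcs at $v_i^{(t)}$ therefore carry exactly the absolute change of item $i$. The claim follows by linearity. □

By LP duality, $\mathrm{lp}(S)$ is hence the best Lagrangian bound that can be obtained by pricing the variation of schedules.

Next, we describe how schedules will be modified. A *cell* is an element $(i,t)$ of $[n]\times[T]$, and we view it as an edge between the *levels* $t-1$ and $t$. A *pair* consists of two neighboring cells $(i,t)$ and $(i,t+1)$. A *run* is a nonempty set of consecutive cells of one item. A *loop* is a closed walk on the levels that repeats no cell.

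A *run system* is a family of disjoint runs, each with a sign, such that every stage contains equally many positive and negative cells. We write $Z$ for the set of its cells and $\chi\in\{\pm1\}^Z$ for their signs. A pair is *inner* if both of its cells belong to the same run.

Regard each positive run as an arc from its lowest to its highest level, and each negative run as an arc in the opposite direction. Every stage is crossed equally often in both directions, so in-degree equals out-degree at every level. The arcs thus decompose into directed cycles. This partitions $Z$ into loops that traverse each run in one piece, going up on positive cells and down on negative ones.

List the cells of such a loop as $p_1,\dots,p_m$, where $p_a$ leads from level $h_{a-1}$ to level $h_a$. Start at a lowest level $h_0=h_m$, and let $h_g$ be a highest level. We call $0,\dots,m$ the *positions* of the loop, and a position $a$ is *inner* if $p_a,p_{a+1}$ is an inner pair. The positions $0$, $g$, and $m$ are not inner, because the loop reverses its direction there.

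The following lemma is the discrete mountain climbing theorem. We include its short proof.

**Lemma 2.2.** *Call $(a,b)$ a state if $0\le a\le g\le b\le m$ and $h_a=h_b$. In polynomial time, one can find a sequence of at most $m^2$ states from $(g,g)$ to $(0,m)$ in which both entries change by exactly one in each step.*

*Proof.* There are at most $m^2$ states. Join two of them if both entries differ by exactly one. Let $\alpha^\pm$ count the neighbors of $a$ in $\{0,\dots,g\}$ on level $h_a\pm1$, and define $\beta^\pm$ likewise for $b$ in $\{g,\dots,m\}$. The degree of $(a,b)$ is $\alpha^+\beta^++\alpha^-\beta^-$.

If neither entry is an endpoint of its range, then $\alpha^++\alpha^-=\beta^++\beta^-=2$, so the degree is even. If exactly one entry is an endpoint, the common level is extremal. Both neighbors of the other entry then lie on the same level, and the degree is again even. The remaining states are $(g,g)$ and $(0,m)$, both of degree one. Being the only states of odd degree, they are connected by a path. □

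We think of $a$ and $b$ as two climbers. Apply the lemma to the loops of a run system one after another. For each state, take the cells $p_{a+1},\dots,p_b$ of the current loop together with all earlier loops, and identify the last state of each loop with the first state of the next. This yields the *climbing sequence*
$$\emptyset=A_0,\ A_1,\ \dots,\ A_L=Z,\qquad L\le(nT)^2 .$$
Each $A_k$ is a disjoint union of closed walks, so $\chi$ sums to zero over its cells in every stage. Each step adds or removes the two cells crossed by the climbers. The sequence need not be increasing.

## 3 Multi-Stage Selection with extra changes

### 3.1 Total variation

Our first result rests on the following exchange property.

**Lemma 3.1.** *Let $x,z$ be schedules and let $S$ be admissible with $\mathrm{Var}(x)\le S\le\mathrm{Var}(z)$. In polynomial time, one can find schedules $y,y'$ with*
$$y+y'=x+z,\qquad \mathrm{Var}(y)\le S+2,\qquad \mathrm{Var}(y')\le\mathrm{Var}(x)+\mathrm{Var}(z)-S.$$

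*Proof.* If $\mathrm{Var}(z)=S$, take $y=z$ and $y'=x$. So assume $\mathrm{Var}(z)\ge S+2$.

The maximal runs on which $z-x$ is constant and nonzero form a run system with $\chi=z-x$. Let $A_0,\dots,A_L$ be its climbing sequence. Let $y_k$ agree with $z$ on $A_k$ and with $x$ elsewhere, and put $y_k':=x+z-y_k$. These are schedules, with $y_0=x$ and $y_L=z$. Let $\nu_k\in\{0,1,2\}$ be the number of climbers on inner positions. Equivalently, $\nu_k$ is the number of inner pairs with exactly one cell in $A_k$.

We first claim that
$$\mathrm{Var}(y_k)+\mathrm{Var}(y_k')\le\mathrm{Var}(x)+\mathrm{Var}(z)+2\nu_k.\tag{1}$$
To see this, compare the contributions of a single pair.

1. If the pair is not separated by $A_k$, or has a cell outside $Z$, then $y_k,y_k'$ coincide on it with $x,z$ in some order.
2. If it is separated and its cells lie in different runs, these runs have opposite signs. Both $x$ and $z$ change on the pair, so the contribution cannot grow.
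3. Otherwise, it is one of the $\nu_k$ separated inner pairs, and the contribution grows by two.

This proves (1).

Next, we bound how fast $\mathrm{Var}(y_k)$ can grow. Since $x$ and $z$ are constant and different on each run, $y_k$ changes on exactly $\nu_k$ inner pairs. Hence $\varphi_k:=\mathrm{Var}(y_k)-\nu_k$ counts its changes on non-inner pairs. A step flips the two cells crossed by the climbers. Such a flip can affect a non-inner pair only at an end of the cell that is a non-inner position. The four ends are the positions of the climbers before and after the step, so
$$\varphi_{k+1}-\varphi_k\le(2-\nu_k)+(2-\nu_{k+1}).$$
Call $k$ a *stop* if $\nu_k\le1$. Both $0$ and $L$ are stops. For consecutive stops $k<l$, summation gives $\varphi_l-\varphi_k\le4-\nu_k-\nu_l$, and thus
$$\mathrm{Var}(y_l)-\mathrm{Var}(y_k)\le4-2\nu_k.\tag{2}$$

Now let $l$ be the first stop with $\mathrm{Var}(y_l)\ge S+2$, and let $k$ be the preceding stop. By parity, $\mathrm{Var}(y_k)\le S$. If $\mathrm{Var}(y_l)=S+2$, then $y_l,y_l'$ are as required, by (1) and $\nu_l\le1$. Otherwise $\mathrm{Var}(y_l)\ge S+4$. Then (2) forces $\nu_k=0$ and $\mathrm{Var}(y_k)=S$, so $y_k,y_k'$ are as required by (1). □

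**Theorem 3.2.** *Consider the total variation and an admissible bound $S$ with $\mathrm{lp}(S)<\infty$. A schedule $y$ with $\mathrm{Var}(y)\le S+2$ and $c^\top y\le\mathrm{lp}(S)$ can be computed in polynomial time.*

*Proof.* Compute an optimal solution $x^*$ of the relaxation and an optimal multiplier $\lambda\ge0$ for the bound. Then $x^*$ minimizes $\Lambda(x):=c^\top x+\lambda\mathrm{Var}(x)$ over $P$, with value $\Lambda^*=\mathrm{lp}(S)+\lambda S$. Moreover, $\mathrm{Var}(x^*)=S$ if $\lambda>0$.

Decompose $x^*$ by Lemma 2.1. The average of $\Lambda$ over the resulting schedules is $\Lambda^*$, so each of them minimizes $\Lambda$. One of them, say $x$, has $\mathrm{Var}(x)\le S$. If $\lambda=0$, we return $x$. Otherwise one of them, say $z$, has $\mathrm{Var}(z)\ge S$. Let $y,y'$ be given by Lemma 3.1. Since $\Lambda(y')\ge\Lambda^*$, we obtain
$$\begin{aligned}c^\top y&=c^\top x+c^\top z-c^\top y'\\&\le\Lambda^*-\lambda\big(\mathrm{Var}(x)+\mathrm{Var}(z)-\mathrm{Var}(y')\big)\ \le\ \Lambda^*-\lambda S\ =\ \mathrm{lp}(S).\qquad\square\end{aligned}$$

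As the theorem holds for every objective, the separation theorem turns it into a polyhedral statement.

**Corollary 3.3.** *For admissible $S$, every $x\in P$ with $\mathrm{Var}(x)\le S$ is a convex combination of schedules of total variation at most $S+2$.*

The excess of two cannot be lowered.

**Example 3.4.** *Let $n=2$, $T=3$, and $K^{(t)}=1$, with costs $(0,0,0)$ for the first item and $(2,-2,2)$ for the second. The only schedule of negative cost selects the second item exactly at stage 2. It has cost $-2$ and variation $4$. Averaging it with the constant schedule of cost zero gives $\mathrm{lp}(2)\le-1$, whereas $\mathrm{opt}(2+\beta)=0$ for $0\le\beta<2$.*

We now determine what it takes to avoid the extra swap.

**Problem 3.5** (Minimum-Weight Exact Matching, MWEM). *Given a bipartite graph with red and blue edges, integer edge weights $\omega$, and $k\in\mathbb N_0$, find a perfect matching of minimum weight among those with exactly $k$ red edges, or report that none exists.*

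**Theorem 3.6.** *Problem (BND) with total variation and integer costs is equivalent to MWEM under polynomial-time Turing reductions. This holds for binary as well as for unary encoding of the costs and weights.*

*Proof.* To solve (BND), it suffices to find, for each integer $k$ with $0\le k\le\min\{S,nT\}$, a cheapest integer flow with exactly $k$ red arcs in the network of Section 2. We use the standard translation to matchings.

Create a left vertex for every arc. For every node $v$ with supply $b_v$ and in-degree $\delta_v$, create $b_v+\delta_v\ge0$ right copies. Join each arc to all copies of its tail by edges having the cost and color of the arc, and to all copies of its head by blue edges of weight zero. Let an arc carry flow if it is matched to its tail. The number of arcs matched to copies of $v$ is then $\delta_v$ plus the net outflow at $v$. Hence perfect matchings yield exactly the feasible integer flows, with the same cost and the same red count.

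Conversely, consider an instance of MWEM with sides $U,W$ of size $m$ and, without loss of generality, at least $m$ edges. Direct all edges from $U$ to $W$ and subdivide each red edge once. Number the nodes $1,\dots,T-1$, with $U$ first, then the new nodes, and then $W$. Give these three groups the supplies $1$, $0$, and $-1$, and let $K^{(t)}$ be the total supply of the nodes smaller than $t$.

Every arc $(u,v)$ becomes an item with the *window* $\{u+1,\dots,v\}\subseteq\{2,\dots,T-1\}$. Selecting a set $D$ of items exactly on their windows gives a schedule if and only if the net outflow of $D$ equals the supply at every node. This means that $D$ is a subdivided perfect matching. If the matching has $k'$ red edges, the variation is $2|D|=2(m+k')$. We set $S:=2(m+k)$.

Let $\Omega:=\sum_e|\omega_e|$ and $C:=2\Omega+1$. Each item earns a reward $C$ at the first stage of its window and another one at the last stage, where rewards are negative costs. For each edge $e$, we add $\omega_e$ to the cost of the first window cell of its first arc. There are no further costs inside the windows, and all cells outside the windows cost $(2n+1)C$. A perfect matching with $k$ red edges then gives a feasible schedule whose cost is its weight minus $SC$, which is at most $\Omega-SC$.

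Now take any feasible schedule of cost at most $\Omega-SC$. It stays inside the windows, as otherwise its cost would be at least $C-\Omega>\Omega$. It earns at least $S$ rewards, since $-(S-1)C-\Omega>\Omega-SC$. Each reward requires its own change at an end of a window. So there are exactly $S$ changes, all at the ends of windows, and each item is selected on its entire window or never. The schedule therefore comes from a perfect matching with exactly $k$ red edges.

In both reductions, all numbers are polynomially bounded in the size and the numbers of the input. □

By [8, 18], the total variation problem with unary costs can thus be solved in randomized polynomial time. In particular, it is not strongly NP-hard unless $\mathrm{NP}=\mathrm{RP}$.

### 3.2 Weighted variation with several bounds

For $d$ bounds, we need to balance $d$ quantities at once. Given a run system, a *signing* is a vector $\varepsilon\in\{\pm1\}^Z$ whose entries sum to zero in every stage. Let $\mathrm{cut}(\varepsilon)$ be the number of inner pairs on which $\varepsilon$ takes both values.

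**Lemma 3.7.** *Consider a run system and linear functions $\ell_j(\varepsilon)=\sum_{p\in Z}a_{jp}\varepsilon_p$, $j\in[d]$, with $|a_{jp}|\le2$. One can find a signing with*
$$|\ell_j(\varepsilon)|+2\,\mathrm{cut}(\varepsilon)\le\Delta\qquad\forall j\in[d]$$

*(a) for $\Delta=24d$, in time $(nT)^{O(d)}$ times a polynomial in the input size;*

*(b) for $\Delta=4d\lceil\log_2(nT)\rceil$, in polynomial time.*

A direct application of necklace splitting would spend one equation on each stage. For (a), we instead multiply $2d$ members of the climbing sequence. The cuts then come in pairs of equal height, and $d$ moment equations will be enough to balance all stages.

*Proof.* We may assume $Z\ne\emptyset$.

(a) Realize each loop as an oriented circle made of one unit interval per cell, and let $\Gamma$ be the disjoint union of these circles. Interpolating the levels gives a height function $h\colon\Gamma\to[0,T]$ with slope $\chi_p$ on the cell $p$. We identify functions on $\Gamma$ that differ in finitely many points.

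For $k\in\{0,\dots,L\}$, let $f_k$ be $-1$ on $A_k$ and $+1$ elsewhere. Extend this to functions $f_s\colon\Gamma\to\{\pm1\}$ for real $s\in[0,L]$, by moving both climbers at unit speed. Then $f_0=1$ and $f_L=-1$, and the map $s\mapsto f_s$ is continuous in $L^1(\Gamma)$. Each $f_s$ has either no jump, or exactly two jumps of equal height.

For a point $u$ on the unit sphere in $\mathbb R^{2d+1}$, put $s_0:=0$ and $s_k:=L(u_1^2+\dots+u_k^2)$, and define
$$\sigma_u:=\prod_{k:\,u_k>0}f_{s_{k-1}}f_{s_k}.$$
Since $f_{s_{k-1}}f_{s_k}=1$ whenever $u_k=0$, the map $u\mapsto\sigma_u$ is continuous in $L^1(\Gamma)$. It is odd, because $\sigma_u\sigma_{-u}=f_0f_L=-1$. By the Borsuk–Ulam theorem, every continuous odd map from this sphere to $\mathbb R^{2d}$ has a zero. Hence some $\sigma=\sigma_u$ satisfies
$$\sum_{p\in Z}a_{jp}\chi_p\int_p\sigma=0\quad\forall j\in[d],\qquad\qquad\int_\Gamma\sigma\cdot(h^r)'=0\quad\forall r\in[d].\tag{3}$$
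After cancelling squares, we have $\sigma=\pm\prod_{k\in I}f_{s_k}$ for some $I\subseteq[2d]$. The jump set of such a product is the symmetric difference of the jump sets of its factors. So $\sigma$ has at most $4d$ jumps, with an even number at every height.

Let $J_+$ be the multiset of heights at which $\sigma$ jumps from $-1$ to $+1$ along the orientation, and let $J_-$ be the multiset of heights of the other jumps. Jumps alternate on each circle, so $|J_+|=|J_-|\le2d$. For every smooth function $\psi$,
$$\int_\Gamma\sigma\cdot(\psi\circ h)'=2\sum_{\tau\in J_-}\psi(\tau)-2\sum_{\tau\in J_+}\psi(\tau).\tag{4}$$

We claim that $J_+=J_-$. Remove their common part. Since each height carries an even number of jumps, all remaining multiplicities are even, and we halve them. This leaves two disjoint multisets of the same size, which is at most $d$. By (3) and (4), their first $d$ power sums agree. By Newton's identities, the two multisets are equal. As they are disjoint, they are empty, which proves the claim.

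For non-integer $\tau$, let $F(\tau)$ be the sum of $\sigma h'$ over all points of height $\tau$. The left-hand side of (4) equals $\int_0^T\psi'(\tau)F(\tau)\,d\tau$, and by the claim it vanishes for all $\psi$. The piecewise constant function $F$ is therefore zero up to finitely many points.

Let $\bar\sigma_p$ be the value of $\sigma$ just below the upper end of the cell $p$, and put $\varepsilon_p:=\bar\sigma_p\chi_p$. The sum of $\varepsilon$ in stage $t$ is the value of $F$ just below $t$. Thus $\varepsilon$ is a signing.

To bound its cuts, round each non-integer $s_k$ to the end $\bar s_k$ of its step at which the climbers are lower, and let $\bar s_k:=s_k$ otherwise. On each cell, $f_{\bar s_k}$ takes the value that $f_{s_k}$ has just below the upper end. Hence
$$\bar\sigma=\pm\prod_{k\in I}f_{\bar s_k}.\tag{5}$$
This function has at most $4d$ jumps and $\chi$ is constant on runs, so $\mathrm{cut}(\varepsilon)\le4d$. Moreover, $\bar\sigma_p$ differs from $\int_p\sigma$ on at most $4d$ cells, and by at most two on each. Now (3) yields $|\ell_j(\varepsilon)|\le4d\cdot2\cdot2=16d$, which gives $\Delta=24d$. A suitable signing is found by testing all products of the form (5), of which there are at most $2(L+1)^{2d}$.

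(b) We first observe that a loop with $2r\ge4$ cells can be cut at two places into loops with $2\lfloor r/2\rfloor$ and $2\lceil r/2\rceil$ cells. Indeed, with cyclic indices, the numbers $h_{a+2\lfloor r/2\rfloor}-h_a$ are even and sum to zero, and consecutive ones differ by at most two. So one of them is zero.

We maintain a partition of $Z$ into loops $W$ with coefficients $\theta_W\in[-1,1]$ such that
$$\sum_W\theta_W\,\ell_j(\chi_W)=0\qquad\forall j\in[d],\tag{6}$$
where $\chi_W$ equals $\chi$ on $W$ and zero elsewhere. We start with the loops of the run system and $\theta=0$. A loop is *open* if $|\theta_W|<1$. Each round has two steps:

1. Keep the coefficients of the non-open loops fixed, and move to a vertex of the polytope given by (6) and $-1\le\theta_W\le1$. At most $d$ loops remain open.
2. Split each open loop with at least four cells as above. Both parts inherit its coefficient.

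After $\rho$ rounds, each open loop has at most $2\lceil nT/2^{\rho+1}\rceil$ cells. After $R:=\lceil\log_2(nT)\rceil-1$ rounds, it thus has two cells. Perform the first step once more, round each of the at most $d$ open coefficients to a nearest element of $\{\pm1\}$, and put $\varepsilon:=\sum_W\theta_W\chi_W$.

This is a signing, since each $\chi_W$ sums to zero in every stage. The final rounding gives $|\ell_j(\varepsilon)|\le4d$. Each of the at most $dR$ splits separates at most two inner pairs that were consecutive in their loop, so $\mathrm{cut}(\varepsilon)\le2dR$. Altogether we obtain $\Delta=4d(R+1)$. □

**Theorem 3.8.** *Consider $d\ge1$ variation measures with weights in $[0,1]$. For every $x\in P$ and every $c$, there is a schedule $y$ with*
$$c^\top y\le c^\top x\qquad\text{and}\qquad\mathrm{Var}_j(y)\le\mathrm{Var}_j(x)+24d+1\quad\forall j\in[d].$$
*It can be computed in polynomial time if $d$ is fixed. If $24d$ is replaced by $4d\lceil\log_2(nT)\rceil$, such a schedule can be computed in polynomial time for arbitrary $d$.*

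*Proof.* Let $Q:=\lceil\log_2(2nT)\rceil$. In each stage, round all entries of $2^Qx$ down, and restore their sum by rounding up the cheapest of the fractional entries instead. After rescaling, we obtain $x_Q\in P$ such that $2^Qx_Q$ is integer and $c^\top x_Q\le c^\top x$. Each entry has moved by at most $2^{-Q}$, so each variation has grown by at most $2nT\cdot2^{-Q}\le1$.

For $q=Q,\dots,1$, suppose that $x_q\in P$ and that $M:=2^qx_q$ is integer. The entries of $M$ have an even sum in each stage, so each stage has an even number of odd cells. View each maximal run of odd cells as an edge between its two end levels. All degrees in this multigraph are even. Orienting it along a cycle decomposition yields a run system whose set $Z$ consists of the odd cells.

Let $\varepsilon$ be a signing, extended by zero outside $Z$. Adding it to $M$ affects the absolute difference on a pair $p,p'$ as follows.

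- If both cells are even, nothing changes.
- If $p$ is odd and $p'$ is even, then $|M_p-M_{p'}|\ge1$, and this value changes by exactly $\mathrm{sgn}(M_p-M_{p'})\,\varepsilon_p$.
- If both cells are odd, the pair is inner. The difference is unchanged if $\varepsilon_p=\varepsilon_{p'}$, and it grows by at most two otherwise.

Let $\ell_j(\varepsilon)$ be the sum of the terms from the second case, weighted as in $\mathrm{Var}_j$. Each cell lies in at most two pairs, so the coefficients of $\ell_j$ have absolute value at most two. We have
$$\mathrm{Var}_j(M+\varepsilon)\le\mathrm{Var}_j(M)+|\ell_j(\varepsilon)|+2\,\mathrm{cut}(\varepsilon).$$

Choose $\varepsilon$ by Lemma 3.7. As $-\varepsilon$ satisfies the same bounds, we may assume $c^\top\varepsilon\le0$. Put $x_{q-1}:=2^{-q}(M+\varepsilon)$. The odd entries of $M$ lie between $1$ and $2^q-1$, so $x_{q-1}\in P$, and $2^{q-1}x_{q-1}$ is integer. The cost has not grown, and each variation has grown by at most $2^{-q}\Delta$.

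The point $y:=x_0$ is a schedule, and each variation has grown by at most $1+\Delta\sum_{q\ge1}2^{-q}=1+\Delta$ in total. □

Applying the theorem to an optimal solution of the relaxation gives $\mathrm{opt}(S+24d+1)\le\mathrm{lp}(S)$.

**Remark.** *Theorem 3.8 also holds if each stage has integer lower and upper cardinality bounds. Add one item of zero cost and zero weight that fills the sum of $x$ in each stage up to its ceiling. The proof never changes an integer entry, so each original sum is rounded to its floor or its ceiling.*

### 3.3 Switch-wise variation

We now show that an excess linear in $d$ cannot be avoided. We use the following result of Berman and Karpinski [5], where $\alpha(G)$ denotes the independence number.

**Theorem 3.9.** *There is a constant $\gamma\in(0,1)$ such that it is NP-hard, given an integer $k$ and a graph $G$ with $N\ge4$ vertices and maximum degree three, to distinguish $\alpha(G)\ge k$ from $\alpha(G)<k-\gamma N$.*

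**Theorem 3.10.** *Consider the switch-wise variation, so that $d=n$, and let $K^{(t)}=1$ for all $t$.*

*(a) For infinitely many $n$, there is an instance with $\mathrm{opt}(S+\beta)>\mathrm{lp}(S)$ whenever $0\le\beta<(n-2)/3$.*

*(b) Given an instance and an integer $k$, it is NP-hard to distinguish $\mathrm{opt}(S)\le-k$ from $\mathrm{opt}(S+\gamma n)>-k$.*

*Proof.* Let $G=(V,E)$ have $N$ vertices. We use two items $A,F$ and one item $B_e$ for each edge, so $n=|E|+2$. The time horizon consists of one block per vertex, and each stage *admits* certain items. The block of $v$ contains, in this order:

1. one stage admitting only $F$;
2. for each edge $e$ at $v$, $N$ repetitions of two stages, admitting $\{A,B_e\}$ and $\{A,F\}$, respectively;
3. a *reward stage* admitting $\{A,F\}$;
4. one stage admitting only $A$.

Item $F$ costs $-1$ in the reward stages. All other admitted cells cost zero, and all remaining cells cost $N+1$. The bounds are $S_A=2N-1$, $S_{B_e}=2N$, and $S_F=T$.

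For $U\subseteq V$, define a schedule $x_U$ on admitted cells as follows. In the blocks of $U$, it selects $A$ only at the last stage. In the other blocks, it selects $A$ at every stage but the first. Then $x_U$ has cost $-|U|$, item $A$ changes $2N-1$ times, and $B_e$ changes $2N|e\cap U|$ times. In particular, $\mathrm{opt}(S)\le-\alpha(G)$.

Conversely, we claim that
$$\mathrm{opt}(S+\beta)\ge-\alpha(G)-\beta/2\qquad\text{for }0\le\beta<2N.\tag{7}$$
Consider a schedule of negative cost that respects $S+\beta$. It uses only admitted cells, so its cost is $-|U|$, where $U$ is the set of blocks in which it earns the reward.

Item $A$ is off at the start and on at the end of every block, which forces $2N-1$ changes. It needs two further changes in each block of $U$ in which it is on before the reward stage. There are thus at most $\beta/2$ such blocks. In each other block $v\in U$, every item $B_e$ with $v\in e$ changes $2N$ times. Since $4N>2N+\beta$, these other blocks form an independent set. This proves (7).

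For (a), let $G$ consist of $N/3$ disjoint triangles, so that $n=N+2$. The point $\frac12(x_\emptyset+x_V)$ respects all bounds, which gives $\mathrm{lp}(S)\le-N/2$. For $\beta<N/3$, inequality (7) gives $\mathrm{opt}(S+\beta)>-N/3-N/6=-N/2$.

For (b), take $G$ and $k$ from Theorem 3.9. Then $n\le3N/2+2\le2N$, so $\beta:=\gamma n$ satisfies $\beta<2N$ and $\beta/2\le\gamma N$. If $\alpha(G)\ge k$, then $\mathrm{opt}(S)\le-k$. If $\alpha(G)<k-\gamma N$, then (7) gives $\mathrm{opt}(S+\gamma n)>-k$. □

Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm can therefore always reach the cost $\mathrm{opt}(S)$ with excess $\gamma n$. If $\gamma n$ is replaced by $24n+1$, the two cases in (b) can be told apart by comparing $\mathrm{lp}(S)$ with $-k$. Table 1 collects our results.

| Variation | Worst-case excess needed to reach $\mathrm{lp}(S)$ | Excess attained in polynomial time | Reaching $\mathrm{opt}(S)$ with smaller excess |
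|---|---|---|---|
| total, $S$ admissible | $2$ | $2$ | equivalent to MWEM for excess $0$ |
| $d$ bounds, weights in $[0,1]$ | $\Theta(d)$ | $O(d\log(nT))$; $24d+1$ for fixed $d$ | NP-hard for excess $\gamma d$, with $d$ part of the input |

Table 1: Summary of the results of Section 3.

## 4 Conclusion and future research

Measured in changes, the gap between priced and bounded variation is at most linear in the number of bounds, and this order is attained. For the total variation, a single swap closes the gap. The same swap turns a problem equivalent to weighted exact matching into one that is solved by a linear program and a graph search.

Three questions remain. First, when $d$ is part of the input, our polynomial algorithm loses a logarithmic factor against the existence result. A similar loss occurs in the necklace splitting algorithm of [1], and we do not know whether it can be avoided. Second, the best asymptotic constant in front of $d$ lies between $1/3$ and $24$, and we have not tried to optimize either end. Finally, by Theorem 3.6, settling the exact complexity of the total variation problem with binary costs amounts to settling that of MWEM.

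## References

[1] Noga Alon and Andrei Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

[2] Noga Alon and Douglas B. West. The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the AMS*, 98:623–628, 1986.

[3] Manuel Aprile and Marco Di Summa. The red-blue-yellow matching problem. arXiv:2603.18754, 2026.

[4] André Berger, Vincenzo Bonifaci, Fabrizio Grandoni, and Guido Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128:355–372, 2011.

[5] Piotr Berman and Marek Karpinski. On some tighter inapproximability results. In *Automata, Languages and Programming (ICALP 1999)*, pages 200–209, 1999.

[6] Christoph Buchheim and Maja Hügging. The polytope of binary sequences with bounded variation. *Discrete Optimization*, 48:100776, 2023.

[7] Christoph Buchheim and Maja Hügging. Multi-stage selection under bounded variation. Preprint, Optimization Online, version of January 16, 2026.

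[8] Paolo M. Camerini, Giulia Galbiati, and Francesco Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms*, 13:258–273, 1992.

[9] Edith Cohen, Graham Cormode, Nick Duffield, and Carsten Lund. On the tradeoff between stability and fit. arXiv:1302.2137, 2013.

[10] Yuefeng Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.

[11] Jacob E. Goodman, János Pach, and Chee K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly*, 96:494–510, 1989.

[12] Fabrizio Grandoni, R. Ravi, Mohit Singh, and Rico Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

[13] Fabrizio Grandoni and Rico Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.

[14] Klaus Heeger, Anne-Sophie Himmel, Frank Kammer, Rolf Niedermeier, Malte Renken, and Andrej Sajenko. Multistage graph problems on a global budget. *Theoretical Computer Science*, 868:46–64, 2021.

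[15] Charles R. Hobby and John R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16:665–670, 1965.

[16] Maja Hügging. *Bounded Variation in Multi-Stage Optimization*. Dissertation, TU Dortmund University, 2025.

[17] László Lovász, Joel Spencer, and Katalin Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[18] Ketan Mulmuley, Umesh V. Vazirani, and Vijay V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[19] Christos H. Papadimitriou and Mihalis Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, 29:285–309, 1982.

[20] Mohit Singh and Lap Chi Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62(1), 2015.

[21] James V. Whittaker. A mountain-climbing problem. *Canadian Journal of Mathematics*, 18:873–882, 1966.

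[22] Raphael Yuster. Almost exact matchings. *Algorithmica*, 63:39–50, 2012.
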